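\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{step}{Step}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\eps}{\epsilon}
\newcommand{\Perp}{\perp\!\!\!\perp}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\bG}{\mathbf G}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bY}{\mathbf Y}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\begin{document}
\title{\textsc{On the Statistical and Computational Limits of Testing Independence and Goodness-of-fit in Linear Models}}
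\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the hypothesis that a linear regression model is correct and that its error is independent of the predictor. Nothing is assumed about the error distribution, and departures from the hypothesis are measured in Kolmogorov distance. We give a permutation test that is valid at every sample size $n$ and is minimax optimal, up to logarithms, over all distributions. Our main result concerns departures that involve a few predictors, in the presence of $d$ independent nuisance regressors. The minimax separation rate is then $n^{-1/2}+(d/n)^{3/4}$ up to logarithms, and the same test attains it. Under a standard hardness assumption from lattice cryptography, no test that runs in polynomial time comes close. With Gaussian regressors the best rate for such tests is $(d/n)^{1/2}$ up to a factor $n^{o(1)}$, and it is attained by a test built from regression quantiles. Checking the assumptions of the linear model thus has a statistical--computational gap, and we determine the exponents on both sides of it.
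\end{abstract}

\section{Introduction}\label{sec:intro}
Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a predictor $X$ and a real response $Y$, and let $g$ be a known vector of regressors that includes an intercept. Classical inference in linear regression rests on the hypothesis
\begin{equation}\label{eq:H0}
H_0:\quad Y=g(X)^\T\beta+\eta\ \text{ for some }\beta,\qquad \eta\Perp X .
\end{equation}
It can fail because the regression function is wrong or because the error depends on the predictor. Sen and Sen (2014) argued that the two failures should be tested together. They applied the Hilbert--Schmidt independence criterion to the least squares residuals, and obtained a test that is easy to compute, needs no error density, and is consistent against every fixed alternative. Residuals are not exchangeable, so they calibrated the test asymptotically, by the bootstrap.

Their theory keeps the dimension and the distribution fixed, but their simulations show that dimension matters. In one experiment the departure involves two predictors, and adding four independent ones lowers the power from 89\% to 19\%. This leaves a basic question. If the errors are unrestricted, how much must additional regressors cost, and can the cost be kept to its minimum by a test that is easy to compute?

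Later work does not settle this. Hu, Li and Xia (2026) obtain bootstrap tests with $d$ regressors when $d^3\log n/n\to0$. Wornbard et al.\ (2026) debias the kernel criterion, and need the regression function to be estimated at rate $o(n^{-1/4})$. Both results are asymptotic and examine the error through fixed smooth functions. Mammen (1996) describes the bias of the residual empirical process with many regressors and a smooth error density. The finite-sample test of Berrett and Samworth (2019) needs the error law to be known up to scale. The tests of Lei and Bickel (2021), Guan (2024) and Hilbert, MacEachern and Zhang (2025) allow arbitrary errors, but address a coefficient or a dispersion effect. Computational barriers have been found for \emph{estimating} $\beta$ under contaminated or heteroscedastic noise, in the statistical query model (Diakonikolas et al., 2026; Compton and Schramm, 2026). We know of no such result for checking the model.

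In this paper we answer the question for the Kolmogorov distance, which needs neither moments nor a choice of scale. We first construct a permutation test of \eqref{eq:H0} that is valid for every $n$, every design and every error law, and that is uniformly consistent over all distributions when $d\log n/n\to0$. We then consider the situation of the experiment above, in which an arbitrary departure involves a few predictors and there are $d$ further independent regressors. For Gaussian regressors the smallest detectable departure is as follows, up to factors $n^{o(1)}$:
\begin{center}
\begin{tabular}{ll}
coefficients of the $d$ regressors known & $n^{-1/2}$,\\
coefficients unknown, all tests & $n^{-1/2}+(d/n)^{3/4}$,\\
coefficients unknown, polynomial-time tests & $(d/n)^{1/2}$.
\end{tabular}
\end{center}
The first line is classical. We prove upper and lower bounds for the other two. The lower bound in the last line assumes the hardness of continuous learning with errors (Bruna et al., 2021), and all the other bounds are unconditional. Thus about $n^{1/3}$ additional regressors are free in principle, whereas a polynomial-time test needs about $d$ times as many observations as it would without them.

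Section~\ref{sec:dist} defines the distances. Section~\ref{sec:method} presents the permutation test and the minimax rates, and Section~\ref{sec:poly} treats polynomial-time tests. Appendix A collects general lemmas, and Appendix B proves the theorems.

\section{Measuring departure from the linear model}\label{sec:dist}
Write $X=(U,Z)$ and $g(x)=(g_0(u),z)$. The vectors $U$ and $g_0(U)$ have dimension at most $p$, which is fixed, and the first coordinate of $g_0$ is $1$. The dimension $d\ge1$ of $Z$ may grow with $n$. A constant $Z$ gives the fixed-dimensional problem. Throughout, $n\ge2$, and $c$ and $C$ denote positive constants that depend only on $p$ and on the error probabilities $\alpha,\gamma\in(0,1)$.

For a real random variable $\eps$ and a class $\cA$ of sets of predictor values, let
\[
D(\eps,\cA)=\sup_{A\in\cA,\ t\in\R}\big|\cov\{1_A(X),1(\eps\le t)\}\big| .
\]
Distances of this kind go back to Blum, Kiefer and Rosenblatt (1961); for their use in regression see Einmahl and Van Keilegom (2008). Let $\cU$ be the class of orthants $\{u\le u_0\}$, including the whole space. From now on, let $\cA$ consist of the intersections of a member of $\cU$ with a set $\{g(x)^\T b>0\}$. For any law $P$ of $(X,Y)$ define
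\[
\Delta_*(P)=\inf_\beta D\{Y-g(X)^\T\beta,\cA\}.
\]

To isolate the cost of additional regressors, let $\cP_d$ be the set of all laws under which
\begin{equation}\label{eq:Pd}
Y=Y_0+Z^\T\beta_Z,\qquad Z\Perp(U,Y_0),
\end{equation}
for some $\beta_Z\in\R^d$. The laws of $Z$ and of $(U,Y_0)$ are arbitrary, so $\cP_d$ contains every form of nonlinearity and of error dependence in $U$. The variable $Y_0$ is unique up to an additive constant, because $Y_0+Z^\T b$ is independent of $Z$ only if $Z^\T b$ is constant. For $P\in\cP_d$ put
\[
\Delta(P)=\inf_\tau D\{Y_0-g_0(U)^\T\tau,\cU\}.
\]
This is the departure that we would be trying to detect if $\beta_Z$ were known.

\begin{lemma}\label{lem:zero}
For every $P$, $\Delta_*(P)=0$ if and only if $H_0$ holds. For $P\in\cP_d$, $\Delta(P)=0$ if and only if $H_0$ holds.
\end{lemma}

In all our lower bounds, $U=\pm1$ with equal probabilities and $g_0(u)=(1,u)$. Let $\cG_d$ be the subclass of $\cP_d$ with this $U$ and with $Z\sim N(0,I_d)$. It describes a randomized experiment with $d$ Gaussian baseline covariates, in which $H_0$ says that treatment only shifts the response. If $F_\pm$ are the distribution functions of $Y_0$ given $U=\pm1$, then
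\begin{equation}\label{eq:cross}
4\Delta(P)=\inf_{s}\sup_t|F_+(t+s)-F_-(t)|\ \ge\ \min\{\sup(F_+-F_-),\ \sup(F_--F_+)\}.
\end{equation}
The inequality follows from monotonicity, on treating $s\ge0$ and $s\le0$ separately.

\section{Method}\label{sec:method}
\subsection{Test statistics}
Let $\bG$ and $\bZ$ be the matrices with rows $g(X_i)^\T$ and $Z_i^\T$, and let $\bY$ be the response vector. We write $\cov_n$ and $D_n$ for the empirical versions of $\cov$ and $D$. For $e\in\R^n$ let
\[
P_e=\frac1n\sum_{i}\delta_{(X_i,e_i)},\qquad Q_e=\frac1{n^2}\sum_{i,j}\delta_{(X_i,e_j)} .
\]
Let $\cC$ be the class of sets
\[
\{(x,y):\ x\in A,\ g(x)^\T b_1<y\le g(x)^\T b_2\},
\]
where $A\in\cA$ and $b_1,b_2$ are arbitrary. Our two statistics are
\[
K(e)=D_n(e,\cU),\qquad S(e)=\sup_{B\in\cC}\big|P_e(B)^{1/2}-Q_e(B)^{1/2}\big| .
\]
The square roots make $S$ sensitive to sets of small probability, in particular to thin wedges between two regression planes.

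Let $p_K(e)$ be the fraction of the $n!$ permutations $\pi$ for which $K(e_\pi)\ge K(e)$, where $e_\pi=(e_{\pi(1)},\ldots,e_{\pi(n)})$, and define $p_S(e)$ in the same way. The \emph{permutation test} rejects $H_0$ if
\begin{equation}\label{eq:test}
\min\{p_K(\bY-\bG\beta),\ p_S(\bY-\bG\beta)\}\le\alpha/2\quad\text{for every }\beta .
\end{equation}
It has no tuning parameter. Its rejection region is semialgebraic in the $(U_i,g(X_i),Y_i)$, and is therefore measurable.

Maximizing a $p$-value over a nuisance parameter is a standard way to secure validity (Berger and Boos, 1994; Dufour, 2006; Ding, Feller and Miratrix, 2016), and fitting by minimum distance from independence is due to Manski (1983). Our contribution here is the statistic $S$ and the analysis of power.

\subsection{Behavior under the null and alternative hypotheses}
\begin{theorem}\label{thm:general}
(a) Under every law that satisfies $H_0$, the test \eqref{eq:test} rejects with probability at most $\alpha$.

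(b) It has power at least $1-\gamma$ against every law with $\Delta_*(P)\ge C(d\log n/n)^{1/2}$.

(c) Let $2\le d\le n$ and $n\to\infty$. Every test of level $\alpha$ has power at most $\alpha+o(1)$ against some law with $\Delta_*(P)\ge c(d/n)^{1/2}/\log n$.
\end{theorem}

On $\cP_d$ the same test is considerably more sensitive.

\begin{theorem}\label{thm:minimax}
(a) The test \eqref{eq:test} has power at least $1-\gamma$ against every $P\in\cP_d$ with
\[
\Delta(P)\ge C\big\{n^{-1/2}+(d\log n/n)^{3/4}\big\}.
\]

(b) Let $2\le d\le n/2$ and $n\ge C$. Every test that has level $\alpha$ at the null members of $\cG_d$ has power at most $\alpha+\gamma$ against some $P\in\cG_d$ with
\[
\Delta(P)\ge c\big\{n^{-1/2}+(d/n)^{3/4}(\log n)^{-1/2}\big\}.
\]
\end{theorem}

\begin{remark}
The exponent $3/4$ arises much as in the representation of Bahadur (1966). A coefficient vector that survives the test moves a fraction of about $(d/n)^{1/2}$ of the errors across any threshold. Uniformly over $d$-dimensional families, sets of this probability have sampling error about $\{(d/n)^{1/2}\,d/n\}^{1/2}$.
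\end{remark}

\begin{remark}
The test depends on $g$ only through its linear span. Theorem~\ref{thm:minimax}(a) therefore remains true if \eqref{eq:Pd} holds with $Z-\Gamma g_0(U)$ in place of $Z$, for an unknown matrix $\Gamma$. Some restriction on the dependence between $Z$ and $U$ is necessary. In the example that proves Theorem~\ref{thm:general}(c), the error law depends on a binary $U$ alone.
\end{remark}

\section{Tests that run in polynomial time}\label{sec:poly}
The test \eqref{eq:test} searches over all $\beta$ and all wedges. We now replace both searches by regression quantiles (Koenker and Bassett, 1978). A \emph{$q$-fit} of $y\in\R^n$ on a subspace $\cV\subset\R^n$ is any minimizer over $v\in\cV$ of $\sum_iL_q(y_i-v_i)$, where $L_q(x)=x\{q-1(x<0)\}$. Below, $q$ and $q'$ range over $\{1/n,\ldots,(n-1)/n\}$.

\begin{step}
For each $q$, compute a $q$-fit of $\bY$ on the column space of $\bG$, and let $e^q$ be its residual vector.
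\end{step}
\begin{step}
For each $q$ and $q'$, compute a $q'$-fit $v$ of $e^q$ on the column space of $(1,\bZ)$. Form the index sets $\{i:v_i>\mu\}$ and $\{i:v_i<\mu\}$, where $\mu$ is a median of $v_1,\ldots,v_n$. Let $\cJ_q$ consist of these sets, for all $q'$, together with the index sets cut out by $\cU$.
\end{step}
\begin{step}
Let $h$ be the largest leverage of $\bG$, that is, the largest diagonal entry of the projection onto its column space. Put $\rho=C_0\{h\log(n/\alpha)\}^{1/2}$, where $C_0=C_0(p)$ is the constant in Lemma~\ref{lem:regular}. Reject $H_0$ if $\min_qD_n(e^q,\cJ_q)>102\rho$.
\end{step}

This \emph{quantile test} solves at most $n^2$ linear programs and examines polynomially many sets, so it runs in polynomial time. Its constants have not been optimized.

\begin{theorem}\label{thm:poly}
Under every law that satisfies $H_0$, the quantile test rejects with probability at most $\alpha$. For any $h_0>0$, it has power at least $1-\gamma-\pr(h>h_0)$ against every $P\in\cP_d$ with $\Delta(P)\ge C(h_0\log n)^{1/2}$.
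\end{theorem}

On $\cG_d$ with $d\le n/2$, standard bounds for Gaussian matrices give $h\le C(d+\log n)/n$ with probability tending to one. The quantile test thus has rate $(d/n)^{1/2}$, up to logarithms. To show that no polynomial-time test improves on this, we use the following assumption.

\begin{condition}[Continuous learning with errors]\label{c:clwe}
Let $w$ be uniform on the unit sphere of $\R^k$, and let
\[
x_i\sim N(0,I_k),\qquad z_i=k^{1/2}x_i^\T w+\zeta_i\pmod 1,
\]
where $w$, the $x_i$ and the $\zeta_i$ are independent. Either all the $\zeta_i$ are $N(0,10^{-4})$, or all are uniform on $[0,1)$. For any sequence of randomized algorithms whose size, running time and number of input pairs $(x_i,z_i)$ are polynomial in $k$, the difference between the acceptance probabilities in the two cases tends to zero as $k\to\infty$.
\end{condition}

Bruna et al.\ (2021) showed that an efficient distinguisher for this problem gives an efficient quantum algorithm for approximating worst-case shortest vector problems on lattices within polynomial factors. In their notation our parameters are $\gamma=(2\pi k)^{1/2}$ and $\beta=(2\pi)^{1/2}/100$. Gupte, Vafa and Vaikuntanathan (2022) relate the problem classically to ordinary learning with errors, and Song, Zadik and Bruna (2021) use it to prove hardness of learning periodic functions. As is usual in this literature, we ignore the discretization of real numbers.

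\begin{theorem}\label{thm:hard}
Suppose that Condition~\ref{c:clwe} holds. Fix $\kappa,\nu\in(0,1)$ and let $n^\kappa\le d\le n/2$. Let $\phi_n$ be tests that run in polynomial time and have level $\alpha$ at the null members of $\cG_d$. Then
\[
\limsup_{n\to\infty}\ \inf\big\{\E_P\phi_n:\ P\in\cG_d,\ \Delta(P)\ge n^{-\nu}(d/n)^{1/2}\big\}\le\alpha .
\]
\end{theorem}

Say that a sequence of level $\alpha$ tests of $H_0$ \emph{attains the exponent $r$} if its power tends to one uniformly on $\{P\in\cG_d:\Delta(P)\ge n^{-r}\}$. Theorems~\ref{thm:general}--\ref{thm:hard} give our main conclusion.

\begin{corollary}
Let $d=\lceil n^\kappa\rceil$ with $0<\kappa<1$. The supremum of the attainable exponents is $\min\{1/2,\,3(1-\kappa)/4\}$. Under Condition~\ref{c:clwe}, the supremum of the exponents attainable in polynomial time is $(1-\kappa)/2$, which is strictly smaller.
\end{corollary}

\begin{remark}
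The alternative used for Theorem~\ref{thm:hard} is mild. The regression function is exactly linear, and the errors are symmetric and sub-Gaussian with a bounded density. In one treatment group they are heaped near a grid, and in the other they are not. The theorem applies to every polynomial-time procedure, whatever estimator of $\beta$, kernel or data-driven bandwidth it uses.
\end{remark}

\begin{remark}
The same alternative is far from $H_0$ in the criterion $\theta$ of Sen and Sen (2014), once the response is measured in units of the grid spacing $a$, where $a\ge n^{-\nu}(d/n)^{1/2}$. At frequency $2\pi$ the conditional characteristic functions of $\eta/a$ are $\exp(-2\pi^2 10^{-4})$ and $0$, and both are Lipschitz with constant $C/a$. They therefore differ by at least $1/2$ on an interval of length $ca$. Hence $\theta(U,\eta/a)\ge ca$ for Gaussian kernels of unit bandwidth. With observed errors, values of $\theta$ of order $1/n$ are already detectable.
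\end{remark}

\section{Appendix A}
\subsection{General lemmas}
We use two standard facts (van der Vaart and Wellner, 1996, \S\S\,2.6 and 2.14). First, sets defined by one linear inequality with $r$ free coefficients have Vapnik--Chervonenkis dimension at most $r$, and cut at most $(m+1)^r$ subsets from $m$ points. Intersections of boundedly many such sets have dimension $O(r)$. Second, for independent $W_i$ and a class of sets $B$ of dimension $r$,
\begin{equation}\label{eq:vc}
\E\sup_B\Big|n^{-1}\sum_i\{1_B(W_i)-\pr(W_i\in B)\}\Big|\le C(r/n)^{1/2}.
\end{equation}
For $P\in\cP_d$, let $\eps(\tau)$ be the vector with entries $Y_{0i}-g_0(U_i)^\T\tau$. By \eqref{eq:vc} and Markov's inequality, with probability at least $1-\gamma/2$,
\begin{equation}\label{eq:sampling}
\Delta(P)\le D_n\{\eps(\tau),\cU\}+Cn^{-1/2}\quad\text{for all }\tau .
\end{equation}

\begin{lemma}\label{lem:perm}
Let $\pi$ be a uniform random permutation. For $B\subset\{1,\ldots,n\}^2$ let $P_\pi(B)=n^{-1}\#\{i:(i,\pi(i))\in B\}$ and $Q(B)=|B|/n^2$. For any family of $N$ such sets, with probability at least $1-\delta$,
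\[
\max_B|P_\pi(B)^{1/2}-Q(B)^{1/2}|\le\{6\log(2N/\delta)/n\}^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $M=nP_\pi(B)$ and $\mu=\E M=nQ(B)$. By Chatterjee (2007, Proposition 1.1), $\pr(|M-\mu|\ge t)\le2\exp\{-t^2/(4\mu+2t)\}$. If $|M^{1/2}-\mu^{1/2}|\ge s$, then $|M-\mu|\ge t$ with $t=\max(s\mu^{1/2},s^2)$, and $t^2/(4\mu+2t)\ge s^2/6$. A union bound completes the proof.
\end{proof}

We will often use that, for $x,y\in[0,1]$,
\begin{equation}\label{eq:root}
|x^{1/2}-y^{1/2}|\le s\quad\text{implies}\quad|x-y|\le\min(2s,\ 2sx^{1/2}+s^2).
\end{equation}

\begin{lemma}\label{lem:median}
If $V$ has median $\mu$ and $f$ is bounded and monotone, then
\[
\E|f(V)-f(\mu)|\le2|\cov\{1(V>\mu),f(V)\}|+2|\cov\{1(V<\mu),f(V)\}| .
\]
\end{lemma}
\begin{proof}
We may take $f$ nondecreasing with $f(\mu)=0$. Let $m_+$ and $m_-$ be the means of the positive and negative parts of $f(V)$. The first covariance equals $m_+-\pr(V>\mu)(m_+-m_-)\ge m_+/2$. In the same way, the second is at most $-m_-/2$.
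\end{proof}

\begin{lemma}\label{lem:flat}
Consider two laws of $(X,\eta)$, and let $Y=Z^\T\beta_Z+\eta$. Let $\Pi$ be the projection onto the column space of $\bZ$. Suppose that the two induced laws of $\{X_1,\ldots,X_n,(I-\Pi)(\eta_1,\ldots,\eta_n)^\T\}$ are at total variation distance $\delta$. If a test has level $\alpha$ under the first law for all $\beta_Z$, then the infimum over $\beta_Z$ of its power under the second is at most $\alpha+\delta$.
\end{lemma}
\begin{proof}
Draw $\beta_Z\sim N(0,R^2I_d)$. With $\eta$ denoting the error vector and $\bZ^+$ the pseudoinverse, $\bY=(I-\Pi)\eta+\bZ(\beta_Z+\bZ^+\eta)$. By dominated convergence, deleting $\bZ^+\eta$ changes either law of the data by $o(1)$ in total variation as $R\to\infty$. After the deletion the two laws are within distance $\delta$.
\end{proof}

\subsection{Regression quantiles with arbitrary errors}
Let $\cV\subset\R^n$ be a subspace containing the constants, and let $\cJ$ be a family of index sets. Call a vector $\eps$, with empirical distribution function $F$, \emph{regular} for $(\cV,\cJ)$ if for all $t\in\R$, $v\in\cV$ and $J\in\cJ$,
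\begin{align}
\Big|\sum_i\{1(\eps_i\le t)-F(t)\}v_i^+\Big|&\le\rho\|v\|_1,\label{eq:R1}\\
\Big|\sum_{i\in J}\{1(\eps_i\le v_i)-F(v_i)\}\Big|&\le\rho n.\label{eq:R2}
\end{align}
Here $x^\pm=\max(\pm x,0)$. Let $\cJ(\cV)$ be the family of sets $\{i:v_i>0\}$ with $v\in\cV$. It contains $\{1,\ldots,n\}$.

\begin{lemma}\label{lem:regular}
There is $C_0=C_0(p)\ge1$ for which each of the following holds with probability at least $1-\alpha/n$.

(i) Under $H_0$, the error vector is regular for the column space $\cV$ of $\bG$ and the family formed by $\cJ(\cV)$ and the sets cut out by $\cU$.

(ii) Under $P\in\cP_d$, all the vectors $\eps(\tau)$ are regular for $\{\cV,\cJ(\cV)\}$, where $\cV$ is the column space of $(1,\bZ)$.
\end{lemma}
\begin{proof}
In (i), condition on the $X_i$ and the unordered errors. In (ii), condition on the $Z_i$ and the unordered pairs $(U_i,Y_{0i})$. What remains random is a uniform permutation. Let $H$ be the projection onto $\cV$, and let $h'$ be its largest diagonal entry. Then $h'$ is fixed by the conditioning, $h'\le h$, and $\dim\cV\le nh'$. It suffices to prove the bounds with $h'$ in place of $h$.

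The sets $\{(i,j):i\in J,\ \eps_j\le v_i\}$ number at most $\exp(Cnh'\log n)$, with $C=C(p)$, even when $\tau$ varies. Lemma~\ref{lem:perm} and \eqref{eq:root} give \eqref{eq:R2}.

For \eqref{eq:R1}, first let $b_i$ be independent Bernoulli$(q)$ variables. Let $M$ be the supremum of $|\sum_i(b_i-q)v_i^+|$ over $v\in\cV$ with $\|v\|_1\le1$, and let $\sigma$ be a vector of independent random signs. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give, for $\lambda>0$,
\[
\E e^{\lambda M}\le\E\exp\big(2\lambda\sup_v|\sigma^\T v|\big)\le\E\exp(2\lambda\|H\sigma\|_\infty)\le2n\exp(2\lambda^2h').
\]
We used $\sigma^\T v=(H\sigma)^\T v$ and $\sum_jH_{ij}^2=H_{ii}\le h'$. Thus $\pr(M>x)\le2n\exp\{-x^2/(8h')\}$.

A uniformly permuted binary vector with mean $q$ has the law of $b$ conditioned on $\sum b_i=nq$, an event of probability at least $1/(n+1)$. Before permutation there are at most $(n+1)^{p+1}$ binary vectors $\{1(\eps_i\le t)\}_i$ as $t$ and $\tau$ vary. A union bound gives \eqref{eq:R1} for large enough $C_0$.
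\end{proof}

The next lemma is deterministic. It says that some regression quantile is accurate on the finest scale at which the errors concentrate. Related arguments are used for regression with oblivious outliers (d'Orsi, Novikov and Steurer, 2021).

\begin{lemma}\label{lem:quantile}
If \eqref{eq:R1} holds, there are $q\in\{1/n,\ldots,(n-1)/n\}$ and $t_0\in\R$ such that every $q$-fit $v$ of $\eps$ on $\cV$ satisfies
\[
n^{-1}\sum_i|F(y_i+v_i)-F(y_i+t_0)|\le50\rho\qquad(y\in\R^n).
\]
\end{lemma}
\begin{proof}
Let $m=\lceil4\rho n\rceil$. Since $h\ge1/n$, we have $\rho n\ge1$ and $m\le5\rho n$. If $2m\ge n$ the claim is trivial. Otherwise choose $j$ to minimize the spacing $s=\eps_{(j+2m)}-\eps_{(j)}$ of the order statistics, and put $t_0=\eps_{(j)}$ and $q=(j+m)/n$. By minimality, every half-open interval of length $s$ contains at most $2m$ of the $\eps_i$.

Let $b_i=1(\eps_i\le t_0+s)$ and $b_i'=1(\eps_i<t_0)$. Their means are at least $q+m/n$ and at most $q-m/n$, respectively. Put $x_i=v_i-t_0$, so that $x\in\cV$. Then
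\begin{align*}
L_q(\eps_i-v_i)-L_q(\eps_i-t_0)&=\int_0^{x_i}\{1(\eps_i\le t_0+y)-q\}\,dy\\
&\ge(b_i-q)x_i^++(q-b_i')x_i^--s\,1(t_0<\eps_i\le t_0+s).
\end{align*}
Sum over $i$ and apply \eqref{eq:R1} to $x$ and $-x$. Since $v$ is a minimizer,
\[
0\ge(m/n-2\rho)\|x\|_1-2ms\ge m\|x\|_1/(2n)-2ms .
\]
Hence $\|x\|_1\le4ns$. If $s=0$, then $x=0$ and we are done. If $s>0$, then $|F(y_i+v_i)-F(y_i+t_0)|\le(2m/n)(1+|x_i|/s)$. The average of these bounds is at most $10m/n\le50\rho$.
\end{proof}

\section{Appendix B}
Throughout, $\ell=(d\log n/n)^{1/2}$, and $\Phi$ and $\varphi$ are the standard normal distribution function and density. In the upper bounds we may assume that $\ell\le1$ and that $n$ is large, since the claims are otherwise vacuous for large $C$.

\subsection{Proof of Lemma~\ref{lem:zero}}
Clearly $H_0$ implies $\Delta_*=0$. Conversely, suppose that $D\{Y-g(X)^\T\beta_j,\cA\}\to0$. The distance is unchanged by shifts and positive rescalings, so we may take $\beta_j$ orthogonal to $\mathcal N=\{b:g(X)^\T b\text{ is constant almost surely}\}$. Along a subsequence, $\{Y-g(X)^\T\beta_j\}/(1+\|\beta_j\|)$ converges pointwise to $\eps=sY-g(X)^\T b$, where $s\ge0$, $b\perp\mathcal N$ and $s+\|b\|=1$. Passing to the limit at continuity points of the law of $\eps$ gives $D(\eps,\cA)=0$.

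By the Cram\'er--Wold theorem $\cA$ determines finite measures, so $\eps\Perp X$. If $s=0$, then $g(X)^\T b$ is constant, which is impossible. Hence $H_0$ holds.

For $P\in\cP_d$, the same argument shows that $\Delta=0$ exactly when $Y_0-g_0(U)^\T\tau\Perp U$ for some $\tau$, and this implies $H_0$. Conversely, if $Y_0-g_0(U)^\T\tau-Z^\T b\Perp X$, then $Z^\T b$ is constant by \eqref{eq:Pd}, so $\Delta=0$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}
At the true $\beta$ the entries of $\bY-\bG\beta$ are exchangeable given the $X_i$. Each of the two $p$-values is then at most $\alpha/2$ with probability at most $\alpha/2$. This proves (a).

For any $e$, the class $\cC$ cuts at most $\exp(Cd\log n)$ subsets from the $n^2$ points $(X_i,e_j)$. By Lemma~\ref{lem:perm}, $p_S(e)>\alpha/2$ implies $S(e)\le C\ell$. Next, sort $e$ and generate $\pi$ from the ranks of independent uniform variables $\xi_i$. Then
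\[
K(e_\pi)\le2\sup_{A\in\cU,\ 0\le s\le1}\Big|n^{-1}\sum_i1_A(X_i)\{1(\xi_i\le s)-s\}\Big|,
\]
which has mean at most $Cn^{-1/2}$ by \eqref{eq:vc}. Thus, whenever the test accepts, there is a vector $e=\bY-\bG\beta$ with
\begin{equation}\label{eq:accept}
S(e)\le C\ell,\qquad K(e)\le Cn^{-1/2}.
\end{equation}
Taking the lower boundary in $\cC$ far below the data and using \eqref{eq:root}, we get $D_n(e,\cA)\le2S(e)$. By \eqref{eq:vc}, with probability at least $1-\gamma$ we have $\Delta_*\le D_n(\bY-\bG\beta,\cA)+C\ell$ for all $\beta$. This proves (b).

For (c), we may take $d$ even by setting one regressor to zero. Let $Z$ be the indicator vector of one of $d$ equally likely groups, and let $U=1$ for half of the groups. With probability tending to one, every group has at most $m_0=C(n/d)\log n$ members. Put $a=(m_0\log n)^{-1/2}$, and let $N\sim N(0,1)$ be independent of $X$. Under the null law, $\eta$ is the point of $a\mathbb Z$ nearest to $N$. Under the alternative, the grid is $a(\mathbb Z+1/2)$ when $U=1$ and is unchanged when $U=-1$.

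Consider a group of size $m\le m_0$ with grid $a(\mathbb Z+\zeta)$, and let $\bar N$ be the group mean of the $N_i$. The differences between its errors are functions of the $N_i-\bar N$ and of $\bar N/a-\zeta$ modulo $1$. The last variable is independent of the others and is a wrapped normal with variance at least $\log n$. By its Fourier series, its density is within $Cn^{-2\pi^2}$ of $1$, whatever $\zeta$ is. Lemma~\ref{lem:flat} therefore applies with $\delta=o(1)$.

It remains to bound $\Delta_*$ under the alternative. Fix $\beta$, write $Y-g(X)^\T\beta=\eta-V$, and put $D=D(\eta-V,\cA)$. Let $B$ be a set $\{V>\mu\}$ or $\{V<\mu\}$. Then
\[
\tfrac12\cov\{1_B,1(\eta-V\le t)\mid U=u\}=\cov\big[1(U=u)\{1_B-\pr(B\mid U=u)\},\,1(\eta-V\le t)\big],
\]
and the right side is at most $3D$ in absolute value. Given $U=u$, the error $\eta$ is independent of $V$; call its distribution function $F_u$. By Lemma~\ref{lem:median}, the conditional distribution function of $\eta-V$ is within $24D$ of a translate of $F_u$. The two conditional distribution functions of $\eta-V$ are within $4D$ of each other. Hence $\inf_s\sup_t|F_+(t+s)-F_-(t)|\le52D$.

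Finally, $F_+(\pm a/4)=1/2$ and $F_-(\pm a/4)=\Phi(\pm a/2)$. The inequality in \eqref{eq:cross} gives $D\ge ca\ge c(d/n)^{1/2}/\log n$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}
\subsubsection{The upper bound}
Let $P_n$ be the empirical law of $\{(U_i,Y_{0i}),Z_i\}$, and let $R_n$ be the product of its two marginals. Condition as in Lemma~\ref{lem:regular}(ii). By Lemma~\ref{lem:perm}, with probability at least $1-\gamma/2$,
\begin{equation}\label{eq:truth}
|P_n(B)^{1/2}-R_n(B)^{1/2}|\le C\ell
\end{equation}
for all sets $B$ defined by an orthant in $U$ and at most two linear inequalities in $(g(X),Y_0)$. Suppose that \eqref{eq:sampling} and \eqref{eq:truth} hold and that the test accepts. It suffices to deduce that $\Delta\le C(n^{-1/2}+\ell^{3/2})$.

Take $e$ as in \eqref{eq:accept}. Write $e_i=\eps_i-V_i$, where $\eps=\eps(\tau)$ and $V$ is an affine function of $Z$. By adjusting the intercept in $\tau$, we arrange that the $V_i$ have median $0$. Let $F$ and $F_e$ be the empirical distribution functions of $\eps$ and $e$. Fix $t$, and define two wedges in $\cC$ by
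\[
W_+=\{(x,y):t<y\le t-V(x)\},\qquad W_-=\{(x,y):t-V(x)<y\le t\}.
\]
They are disjoint, and
\begin{equation}\label{eq:wedge}
1\{y+V(x)\le t\}-1(y\le t)=1_{W_+}(x,y)-1_{W_-}(x,y).
\end{equation}

We first show that the wedges are thin. By \eqref{eq:truth}, $\cov_n\{1(V>0),F(t+V)\}$ is within $C\ell$ of $\cov_n\{1(V>0),1(e\le t)\}$, and the latter is at most $2S(e)\le C\ell$ in absolute value. The same holds with $V<0$. Lemma~\ref{lem:median} gives
\[
n^{-1}\sum_i|F(t+V_i)-F(t)|\le C\ell .
\]
The left side is the $R_n$-probability that $1(\eps\le t)\ne1(\eps-V\le t)$, and the $P_n$-probability of this event is $P_e(W_+\cup W_-)$. Applying \eqref{eq:truth} and then \eqref{eq:accept} to each wedge, we obtain
\begin{equation}\label{eq:thin}
P_e(W_\pm)\le C\ell,\qquad Q_e(W_\pm)\le C\ell .
\end{equation}

Let $A\in\cU$. By \eqref{eq:root}, \eqref{eq:accept} and \eqref{eq:thin}, the measures $P_e$ and $Q_e$ differ by at most $C\ell^{3/2}$ on $W_\pm\cap\{x\in A\}$. They differ by at most $K(e)$ on $\{x\in A,\ y\le t\}$. So \eqref{eq:wedge} yields
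\[
\Big|n^{-1}\sum_i1_A(X_i)\{1(\eps_i\le t)-F_e(t-V_i)\}\Big|\le C(n^{-1/2}+\ell^{3/2}).
\]
Using this for $A$ and for the whole space,
\begin{equation}\label{eq:reduce}
|\cov_n\{1_A,1(\eps\le t)\}|\le|\cov_n\{1_A,F_e(t-V)\}|+C(n^{-1/2}+\ell^{3/2}).
\end{equation}

To bound the remaining covariance, write
\[
F_e(t-v)-F_e(t)=n^{-1}\sum_j\{1(e_j+v\le t)-1(e_j\le t)\}.
\]
As a function of $v$, the $j$th summand is plus or minus the indicator of a half-line $I_j$. Let $p_j=P_n(V\in I_j)$. Then $n^{-1}\sum_jp_j=Q_e(W_+\cup W_-)\le C\ell$. The set $A$ depends only on $U$, and $V$ depends only on $Z$, so \eqref{eq:root} and \eqref{eq:truth} give
\[
|\cov_n\{1_A,1(V\in I_j)\}|\le C(\ell p_j^{1/2}+\ell^2).
\]
Averaging over $j$ and using Jensen's inequality bounds the covariance on the right of \eqref{eq:reduce} by $C\ell^{3/2}$. Since $A$ and $t$ were arbitrary, $D_n(\eps,\cU)\le C(n^{-1/2}+\ell^{3/2})$. Together with \eqref{eq:sampling}, this proves (a).

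\subsubsection{The lower bound}
Let $Y=Z^\T\beta_Z+\eta$, with $(U,Z)$ as in $\cG_d$. Under the null law, $\eta\sim N(0,1)$ is independent of $X$. Under the alternative, its density given $X$ is $\varphi(1+\gamma U\psi)$, where $|\psi|\le1$ and $\int\psi\varphi=0$. Put $\Psi(t)=\int_{-\infty}^t\psi\varphi$. By \eqref{eq:cross},
\begin{equation}\label{eq:Psi}
\Delta\ge(\gamma/2)\min\{\sup\Psi,\ \sup(-\Psi)\}.
\end{equation}

For the term $n^{-1/2}$, fix a smooth compactly supported $\Psi_0$ that takes both signs and has $|\Psi_0'|\le\varphi$, and let $\psi=n^{-1/2}\Psi_0'/\varphi$. Then $\Delta\ge cn^{-1/2}$. With $\beta_Z=0$, the $\chi^2$-divergence between the two laws of the sample is at most $e^{\gamma^2}-1\le2\gamma^2$, so their total variation distance is less than $\gamma$.

For the second term, let
\[
w^2=\frac d{8n},\qquad\lambda^2=2\log n,\qquad\omega=\frac\lambda w,\qquad\psi(x)=w^{1/2}e^{-x^2/(2w^2)}\sin\omega x .
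\]
Put $f(x)=e^{-x^2/(2w^2)}\varphi(x)$. Since $\|f'\|_\infty+\|f''\|_1\le C/w$, two integrations by parts give
\[
\Psi(t)=w^{1/2}\omega^{-1}\{-f(t)\cos\omega t+O(1/\lambda)\}.
\]
Taking $t=0$ and $t=\pi/\omega$ in \eqref{eq:Psi}, we get $\Delta\ge cw^{3/2}/\lambda\ge c(d/n)^{3/4}(\log n)^{-1/2}$ for large $n$.

We now bound the distance in Lemma~\ref{lem:flat}. Expectations are under the null law, and $\eta$ is the error vector. The likelihood ratio of the reduced data is
\[
\Lambda=\E\Big[\prod_i\{1+\gamma U_i\psi(\eta_i)\}\ \Big|\ X_1,\ldots,X_n,(I-\Pi)\eta\Big].
\]
Let $\eta'$ be a conditionally independent copy of $\eta$. The pair $(\eta,\eta')$ is independent of the $U_i$, so $\E\Lambda^2=M(\gamma^2)$, where
\[
M(s)=\E\prod_i\{1+s\,\psi(\eta_i)\psi(\eta_i')\}.
\]
The polynomial $M$ has nonnegative coefficients, because each is a sum of means of squared conditional expectations. Hence $\E\Lambda^2-1\le\gamma^2\{M(1)-1\}$. We will show that $M(1)\le4$. The total variation distance is then at most $3^{1/2}\gamma/2<\gamma$, and (b) follows from Lemma~\ref{lem:flat}.

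Let $\xi_\pm=(\eta\pm\eta')/2$. Given $\Pi$, these vectors are independent with laws $N(0,I-\Pi/2)$ and $N(0,\Pi/2)$. Their joint law is rotation invariant, since $\Pi$ is a uniformly distributed projection of rank $d$. As $2\|\xi_-\|^2\sim\chi^2_d$, the vector $\xi_-$ is a scale mixture $N(0,\sigma_-^2I_n)$ with $2\sigma_-^2\sim\mathrm{Beta}\{d/2,(n-d)/2\}$.

Given $\xi_-$, the component of $\xi_+$ along $\xi_-$ is $N(0,1/2)$. Independently of it, the orthogonal component is spherically symmetric, with squared length distributed as $\chi^2_{n-d}+\chi^2_{d-1}/2$. The orthogonal component is therefore a scale mixture $N(0,\sigma_+^2I_{n-1})$, with $2(1-\sigma_+^2)\sim\mathrm{Beta}\{(d-1)/2,(n-d)/2\}$. In particular $1/2\le\sigma_+^2\le1$, and the $N(0,1/2)$ density is at most $2^{1/2}$ times the $N(0,\sigma_+^2)$ density. Since the integrand in $M(1)$ is nonnegative,
\[
M(1)\le2^{1/2}\,\E(1+\vartheta)^n,\qquad\vartheta=\E\{\psi(N_++N_-)\psi(N_+-N_-)\mid\sigma_+,\sigma_-\},
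\]
where $N_\pm\sim N(0,\sigma_\pm^2)$ are conditionally independent.

We have $\psi(x+y)\psi(x-y)=(w/2)e^{-(x^2+y^2)/w^2}(\cos2\omega y-\cos2\omega x)$. For $N\sim N(0,\sigma^2)$,
\[
\E(e^{-N^2/w^2}\cos2\omega N)=\Big(1+\frac{2\sigma^2}{w^2}\Big)^{-1/2}\exp\Big(-\frac{2\lambda^2\sigma^2}{w^2+2\sigma^2}\Big)>0 .
\]
Also $\E(e^{-N_+^2/w^2}\mid\sigma_+)\le w$. Therefore
\[
\vartheta\le\frac{w^2}2\exp\Big(-\frac{2\lambda^2\sigma_-^2}{w^2+2\sigma_-^2}\Big).
\]
If $2\sigma_-^2\ge w^2$, then $n\vartheta\le1/2$. In every case $n\vartheta\le d/16$. By Dasgupta and Gupta (2003, Lemma 2.2), $\pr(2\sigma_-^2\le sd/n)\le\exp\{d(1-s+\log s)/2\}$ for $s<1$, and this is at most $e^{-d/2}$ at $s=1/8$. Thus $M(1)\le2^{1/2}(e^{1/2}+1)<4$. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}
Under $H_0$, work on the event in Lemma~\ref{lem:regular}(i), and apply Lemma~\ref{lem:quantile} to the error vector $\eta$. For the resulting $q$ we have $e^q=\eta-v$, where $v$ is a $q$-fit of $\eta$. Let $J$ be a member of $\cJ_q$ or the full index set. By \eqref{eq:R2} and Lemma~\ref{lem:quantile},
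\[
\Big|n^{-1}\sum_{i\in J}\{1(e_i^q\le t)-F(t+t_0)\}\Big|\le51\rho\qquad(t\in\R).
\]
Hence $D_n(e^q,\cJ_q)\le102\rho$, and the test accepts.

Now let $P\in\cP_d$. Suppose that $h\le h_0$, that \eqref{eq:sampling} and the event in Lemma~\ref{lem:regular}(ii) hold, and that $D_n(e^q,\cJ_q)\le102\rho$ for some $q$. Write $e^q=\eps-V$, where $\eps=\eps(\tau)$ and $V$ lies in the column space $\cV$ of $(1,\bZ)$. Lemma~\ref{lem:quantile}, applied to $\eps$, provides a level $q'$ and a number $t_0$. If $v$ is the $q'$-fit computed in Step 2, then $v+V$ is a $q'$-fit of $\eps$. Taking $y_i=t-v_i$ in the lemma gives
\begin{equation}\label{eq:close}
n^{-1}\sum_i|F(t+V_i)-F(t+t_0-v_i)|\le50\rho\qquad(t\in\R).
\end{equation}

Let $J$ be $\{v>\mu\}$ or $\{v<\mu\}$. Since $J\in\cJ_q$, the bounds \eqref{eq:R2} and \eqref{eq:close} give
\[
|\cov_n\{1_J,F(t+t_0-v)\}|\le204\rho .
\]
With $t_1=t_0-\mu$, Lemma~\ref{lem:median} and \eqref{eq:close} now give
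\[
n^{-1}\sum_i|F(t+V_i)-F(t+t_1)|\le866\rho .
\]
Apply \eqref{eq:R2} on each of the sets $\{V>t_1\}$ and $\{V<t_1\}$, to the vector $t+V$ and to the constant vector $t+t_1$. It follows that $1(e_i^q\le t)$ and $1(\eps_i\le t+t_1)$ differ for at most $870\rho n$ indices. Hence $D_n(\eps,\cU)\le972\rho$.

Since $h_0\ge h\ge1/n$, the bound \eqref{eq:sampling} gives $\Delta\le C(h_0\log n)^{1/2}$. For larger $\Delta$, the test therefore accepts with probability at most $\gamma/2+\alpha/n+\pr(h>h_0)$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}
Put $k=\lceil d^\nu\rceil$ and $a=\{d/(20kn)\}^{1/2}$. For large $n$ we have $k<d$, and $n$ is bounded by a polynomial in $k$. We transform $n$ pairs $(x_i,z_i)$ from Condition~\ref{c:clwe} into regression data, in polynomial time. Write $[y]_\zeta$ for the point of the grid $a(\zeta+\mathbb Z)$ nearest to $y$.

\subsubsection{Making the hidden vector Gaussian}
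Draw independent signs $U_i$. Let $\upsilon_i=0$ if $U_i=1$, and let $\upsilon_i$ be uniform on $[0,1)$ otherwise. Extend $x_i$ to $\tilde x_i\in\R^d$ by independent standard normal coordinates. Draw $\chi\sim\chi_d^2$ and a Haar-distributed orthogonal $d\times d$ matrix $O$. Set
\[
r=\{(2k\chi/d-k)^+\}^{1/2},\qquad Z_i=O\tilde x_i,\qquad z_i'=z_i+r\tilde x_{i,k+1}+\upsilon_i\pmod1 .
\]
With $\delta=aO(k^{1/2}w^\T,r,0,\ldots,0)^\T$ and $\zeta_i'=\zeta_i+\upsilon_i$, we have
\begin{equation}\label{eq:mod}
z_i'=Z_i^\T\delta/a+\zeta_i'\pmod1 .
\end{equation}
Given $(w,\chi,O)$, the $Z_i$ are independent $N(0,I_d)$ vectors, independent of the $(U_i,\zeta_i')$. Thus $\delta$ is independent of all the $(Z_i,U_i,\zeta_i')$. It is spherically symmetric, with $\|\delta\|^2=\max(\chi,d/2)/(10n)$. At a cost of $\pr(\chi<d/2)=o(1)$ in total variation, we may assume that
\[
\delta\sim N\{0,I_d/(10n)\}.
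\]

\subsubsection{Generating the responses}
The operator norm of $\bZ$ satisfies $\|\bZ\|^2\le10n$ with probability tending to one. Off this event, output arbitrary responses. On it, draw independently
\[
m\sim N\{0,\ I_n-\bZ\bZ^\T/(10n)\},\qquad\beta'\sim N(0,n^2I_d),
\]
and output $(U_i,Z_i,Y_i)$ with
\[
Y_i=[m_i]_{z_i'}+Z_i^\T\beta' .
\]
None of these operations uses $w$. The covariance of $m$ compensates for the unknown vector $\bZ\delta$; a similar compensation is used in lattice sampling by Peikert (2010).

Let $N=m-\bZ\delta$. Given all the $(Z_i,U_i,\zeta_i')$, the vector $N$ is exactly $N(0,I_n)$. By \eqref{eq:mod}, subtracting $Z_i^\T\delta$ maps the grid $a(z_i'+\mathbb Z)$ onto $a(\zeta_i'+\mathbb Z)$. Therefore
\[
Y_i=Z_i^\T(\beta'+\delta)+\eta_i,\qquad\eta_i=[N_i]_{\zeta_i'} .
\]
Given all the variables other than $\beta'$, the law of $\beta'+\delta$ is within $\|\delta\|/n$ of $N(0,n^2I_d)$ in total variation.

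Up to $o(1)$ in total variation, the output can thus be described as follows. A vector $\beta_Z\sim N(0,n^2I_d)$ is drawn. Then $n$ independent observations are drawn from the law in $\cG_d$ with coefficient $\beta_Z$ and $Y_0=[N_1]_{\zeta_1'}$.

\subsubsection{Identifying the two cases}
If the $\zeta_i$ are uniform, then $\zeta_i'$ modulo $1$ is uniform and independent of $U_i$. Hence $H_0$ holds for every $\beta_Z$, and $\phi_n$ rejects the output with probability at most $\alpha+o(1)$.

Suppose instead that the $\zeta_i$ are $N(0,10^{-4})$. Writing $\mathrm{fr}$ for the fractional part, we have, for fixed $\zeta$,
\[
\pr([N_1]_\zeta\le t)=\Phi\{t+a/2-a\,\mathrm{fr}(t/a-\zeta)\}.
\]
The fractional part has mean $1/2$ when $\zeta$ is uniform. Thus
\[
F_+(t)-F_-(t)=a\varphi(t)\,\E\{1/2-\mathrm{fr}(t/a-\zeta_1)\}+O(a^2).
\]
At $t=\pm a/4$ the quantity in braces equals $\pm1/4+\zeta_1$ whenever $|\zeta_1|<1/4$. Its mean therefore exceeds $1/5$ at $t=a/4$, and is below $-1/5$ at $t=-a/4$. Since $a\to0$ and $k\le2n^\nu$, the inequality \eqref{eq:cross} gives
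\[
\Delta\ge ca\ge n^{-\nu}(d/n)^{1/2}
\]
for every $\beta_Z$ and all large $n$.

If the conclusion of the theorem failed, then along a subsequence $\phi_n$ would reject the output with probability at least $\alpha+\gamma$ in this case, for some fixed $\gamma>0$. The transformation followed by $\phi_n$ would then violate Condition~\ref{c:clwe}. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bahadur, R. R. (1966). A note on quantiles in large samples. \emph{Ann. Math. Statist.} 37, 577--580.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.

Berrett, T. B. and Samworth, R. J. (2019). Nonparametric independence testing via mutual information. \emph{Biometrika} 106, 547--566.

Blum, J. R., Kiefer, J. and Rosenblatt, M. (1961). Distribution free tests of independence based on the sample distribution function. \emph{Ann. Math. Statist.} 32, 485--498.

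Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. \emph{Proc. 53rd ACM Symposium on Theory of Computing}.

Chatterjee, S. (2007). Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields} 138, 305--321.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms} 22, 60--65.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

Ding, P., Feller, A. and Miratrix, L. (2016). Randomization inference for treatment effect variation. \emph{J. R. Statist. Soc. B} 78, 655--671.

d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. \emph{Proc. 38th International Conference on Machine Learning}.

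Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters. \emph{J. Econometrics} 133, 443--477.

Einmahl, J. H. J. and Van Keilegom, I. (2008). Tests for independence in nonparametric regression. \emph{Statist. Sinica} 18, 601--615.

Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. arXiv:2309.05482.

Gupte, A., Vafa, N. and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures. \emph{Proc. 63rd IEEE Symposium on Foundations of Computer Science}.

Hilbert, T., MacEachern, S. and Zhang, Y. (2025). Robust distribution-free tests for the linear model. arXiv:2501.00583.

Hu, Y., Li, H. and Xia, X. (2026). Model checking for regressions based on weighted residual processes with diverging number of predictors. arXiv:2604.14649.

Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.

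Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. \emph{Biometrika} 108, 397--412.

Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. \emph{Ann. Statist.} 24, 307--335.

Manski, C. F. (1983). Closest empirical distribution estimation. \emph{Econometrica} 51, 305--319.

Peikert, C. (2010). An efficient and parallel Gaussian sampler for lattices. \emph{Advances in Cryptology, CRYPTO 2010}.

Sen, A. and Sen, B. (2014). Testing independence and goodness-of-fit in linear models. \emph{Biometrika} 101, 927--942. arXiv:1302.5831.

Song, M. J., Zadik, I. and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. \emph{Advances in Neural Information Processing Systems} 34.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

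Wornbard, J., Shen, Z., Meunier, D. and Gretton, A. (2026). Semiparametrically efficient inference for kernel measures of noise heterogeneity. arXiv:2605.27526.

}
\end{document}
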